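# Lower Bounds for Saddle Point Problems over Time-Varying Networks under Every Placement of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a time-varying network with condition number $\chi$, smooth strongly-convex-strongly-concave problems require $\Omega(\chi T)$ communication rounds, where $T=(L/\mu)\ln(1/\varepsilon)$. The known proofs put particular functions on devices that the network keeps apart. We study how much can be gained without this coordination. For linear-span methods and sufficiently large $\chi$, $L/\mu$ and $1/\varepsilon$, we construct a high-dimensional quadratic problem that needs $\Omega(\min\{T^2,\chi T\})-\chi$ rounds under *every* assignment of its functions to the devices. Thus, for $T\ge\chi$, even the best placement cannot improve the factor $\chi$. Conversely, under a uniformly random placement, a method with messages of unrestricted length solves every unconstrained quadratic problem of this class in $\tilde O(\chi\ln(1/\varepsilon)+\min\{T^2,\chi T\})$ rounds. Here $\tilde O$ hides logarithms of the number of devices. For general problems we obtain the same bound with $\sqrt\chi\,T^{3/2}$ in place of $T^2$.

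## 1 Introduction

Large min-max problems are often spread over devices that can talk only to their current neighbors. We consider

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1M\sum_{i=1}^M f_i(x,y),\tag{1}$$

where each of $M$ devices stores one summand and the links may change in every round. Let $T$ be the iteration complexity of (1) on a single machine. Beznosikov, Rogozin, Kovalev and Gasnikov [1] showed that $\chi T$ rounds are necessary and, up to a logarithm, sufficient.

In [1], changing links model network malfunctions. In the hard instance, however, the malfunctions are coordinated with the data. Two groups of devices store the two halves of a chain, and the network is arranged to separate exactly these groups. If the functions are shuffled among the devices, the halves are no longer separated, and the argument does not produce the factor $\chi$.

It is therefore natural to hope for a better rate when the network is independent of the data, or when the user may choose where the functions go. This paper studies how far that hope is justified.

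### 1.1 Our contribution

*Lower bounds.* We give one network and one quadratic problem that are hard for all $M!$ placements. For the black-box methods of [1], the number of rounds $K$ satisfies $K+\chi=\Omega(\min\{T^2,\chi T\})$, in both the strongly-convex-strongly-concave and the convex-concave case. For $T\ge\chi$ this is the full bound of [1], with "some placement" replaced by "every placement". The dimension of the problem is at least exponential in $\chi$.

*Near-optimal algorithm.* For smaller $T$, a random placement does help. Our method matches the new lower bound on unconstrained quadratic problems, up to logarithms of $M$. On general problems it uses a fraction $\tilde O(\mu/L+\sqrt{T/\chi})$ of the $\chi T$ rounds. It needs device identifiers and long messages, and we count only communication rounds.

Table 1 compares these results with the known ones.

### 1.2 Related works

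*Decentralized saddle point problems.* Fixed networks are treated in [2] and time-varying ones in [1]. Kovalev et al. [3] remove the extra logarithm when the local operators are strongly monotone, and they also cover $B$-connected graphs. All these lower bounds choose the placement adversarially. Faster rates are known under similarity of the local functions [4], which we do not assume.

*Minimization on time-varying networks.* Our network is the star with a rotating center from [5], which is also used in [1]. The recent lower bound [6] combines such stars with expanders, again with an adversarial placement. Splitting a chain into odd and even edges goes back to [7,8].

*Random partitions.* Randomly distributed data are used for minimization with a server in [9,10]. As in those works, we treat unused functions as fresh samples. We know of no earlier bound of order $\chi T$ for convex-concave problems under a random or a best placement.

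*Ingredients of the algorithm.* With exact evaluations, our recursion uses the equal-halves case of the gluing identity of Yoon and Grimmer [11] for optimal Halpern-type methods. We add a margin that tolerates relative errors, in the spirit of [12]. Batches of different sizes on nested time scales come from nested variance reduction [13]. Flooding in always-connected graphs is standard [14], and related counting arguments for temporal reachability appear in [15].

| | worst placement [1,3] | this paper |
|---|---|---|
| **lower** | | *every placement* |
| sc, quadratic | $\Omega(\chi T)$ | $\Omega(\chi\ell/\ln\chi+\min\{T^2,\chi T\})$ |
| c | $\Omega(\chi T)$ | $\Omega(\min\{T^2,\chi T\})$ |
| **upper** | | *random placement* |
| sc, quadratic | $O(\chi T)$ | $\tilde O(\chi\ell+\min\{T^2,\chi T\})$ |
| sc or c | $\chi T$ up to a logarithm | $\tilde O(\chi\ell+\min\{\sqrt\chi\,T^{3/2},\chi T\})$ |

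**Table 1.** Communication rounds for strongly-convex-strongly-concave (sc) and convex-concave (c) problems. The quantities $T$ and $\ell$ are defined in Section 2. The new lower bounds are on $K+\chi$ (see Remark 1).

## 2 Preliminaries

The sets $\mathcal X$ and $\mathcal Y$ are closed and convex, and they contain the starting point $0$. Put $\mathcal Z=\mathcal X\times\mathcal Y$, $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1M\sum_iF_i$. We write $\operatorname{proj}$ for the Euclidean projection onto $\mathcal Z$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides only a fixed power of $\ln M$, where $M\ge2$.

**Problem setting.**

*Assumption 1.* Every $F_i$ is $L$-Lipschitz on $\mathcal Z$.

*Assumption 2(s).* $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ on $\mathcal Z$, with $\mu>0$.

*Assumption 2(c).* The function $f$ is convex-concave.

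*Assumption 3.* The diameter of $\mathcal Z$ is at most $D$.

Under Assumption 2(s), an $\varepsilon$-solution is a point with $\|z-z^*\|^2\le\varepsilon\|z^*\|^2$, where $z^*$ is the saddle point and $\varepsilon\le1/e$. In this case we set
$$\kappa=L/\mu,\qquad \ell=\ln(1/\varepsilon),\qquad T=\kappa\ell.$$
Under Assumptions 2(c) and 3, an $\varepsilon$-solution is a point of $\mathcal Z$ with
$$\operatorname{gap}(z):=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y)\le\varepsilon,$$
where $\varepsilon\le LD^2$. In this case we set $\ell=1$ and $T=LD^2/\varepsilon$.

We call a problem *quadratic* if all $F_i$ are affine and $\mathcal Z$ is the whole space.

**Network setting.** Round $t$ uses a connected undirected graph $\mathcal G(t)$ on $\{1,\dots,M\}$.

*Assumption 4.* For each $t$ there is a symmetric positive semidefinite matrix $W(t)$, supported on the diagonal and the edges of $\mathcal G(t)$, whose kernel consists of the constant vectors. The ratio of its largest eigenvalue to its smallest positive one is at most $\chi$.

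**Placement.** A placement is a permutation $\pi$, and device $m$ stores $f_{\pi(m)}$. The functions and the whole graph sequence are fixed before $\pi$ is chosen.

## 3 Main part

We state the lower bounds first and then describe the algorithm. The proofs are in Appendices A and B.

### 3.1 Lower bounds

We use the black-box class of [1], with projections allowed.

**Definition 1.** Device $m$ keeps linear spaces $\mathcal M^x_m$ and $\mathcal M^y_m$, both initially $\{0\}$.

- **Local computation.** Any finite number of times between rounds, the device may add $\nabla_xf_{\pi(m)}(x,y)$ and $\nabla_yf_{\pi(m)}(x,y)$ to the respective spaces, for feasible $x\in\mathcal M^x_m$, $y\in\mathcal M_m^y$. It may also add projections of stored points onto $\mathcal X$ and $\mathcal Y$.
- **Communication.** In round $t$, all devices simultaneously add the spaces of their neighbors in $\mathcal G(t)$ to their own.
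- **Output.** The output is any point of $\left(\sum_m\mathcal M^x_m\right)\times\left(\sum_m\mathcal M^y_m\right)$.

In the lower bounds, the choices of the method may be random. They may also depend on the problem, the placement and all future graphs.

**Theorem 1.** *There are absolute constants $\chi_0,\kappa_0,c,C$ with the following property. For every $\chi\ge\chi_0$ there is a network of $M=4\lfloor\chi/4\rfloor$ devices that satisfies Assumption 4. On this network, for all $L/\mu\ge\kappa_0$ and $K\ge0$, there is a finite-dimensional quadratic problem with $z^*\ne0$ such that:*

1. *every $f_i$ is $L$-smooth and $\mu$-strongly-convex-strongly-concave;*
2. *for every placement, every output $z^K$ allowed by Definition 1 after $K$ rounds satisfies*

$$\|z^K-z^*\|^2\ge c\exp\left(-Ck\ln\Big(1+\frac1\kappa\sqrt{1+\frac\chi k}\Big)\right)\|z^*\|^2,\qquad k=1+\frac K\chi.\tag{2}$$

The idea is to replace the chain by a lattice of dimension $M/2$. Each function owns every second edge in one direction. Only a quarter of the devices ever serve as the center of the star, so under any placement half of the directions belong entirely to leaves. The total distance covered in these directions grows by at most one per $M/4$ rounds.

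Intuitively, the solution spreads over the lattice like a wave running for time $T$. If $T\ge M$, each coordinate moves by about $T/M$. If $T\le M$, each coordinate moves by one step with weight about $(T/M)^2$. The total distance is then about $\min\{T^2/M,T\}$. The proof makes this precise through weighted polynomial approximation.

**Corollary 1.** *In the setting of Theorem 1, let $\varepsilon$ be below an absolute constant. If an $\varepsilon$-solution is obtained in $K$ rounds under some placement, then*
$$K+\chi=\Omega\left(\frac{\chi\ell}{\ln\chi}+\min\{\kappa^2\ell^2,\ \chi\kappa\ell\}\right).$$

Tuning $\mu$ gives the convex-concave case.

**Corollary 2.** *On the same network, for all $L,D>0$ and $K\ge 0$, there is a problem satisfying Assumptions 1, 2(c) and 3 such that, for every placement and every feasible output,*
$$\operatorname{gap}(z^K)\ge cLD^2\min\left\{\frac1{\sqrt{K+\chi}},\ \frac\chi{K+\chi}\right\}.$$
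*Hence an $\varepsilon$-solution requires $K+\chi=\Omega(\min\{T^2,\chi T\})$.*

**Remark 1.** The term $\chi$ on the left appears because Definition 1 aggregates the output for free. Suppose instead that every device must output a solution. Take $f_i=\frac\mu2\|x-e_i\|^2-\frac\mu2\|y\|^2$ with orthonormal $e_i$. During the first $M/4$ rounds of our network, a leaf learns at most $M/4+1$ of the vectors $e_i$, so its relative squared error is at least $1/2$. Thus $K=\Omega(\chi)$ in the worst case over the problem class, and Corollary 1 bounds $K$ itself.

### 3.2 Near-optimal algorithm

From now on $\pi$ is uniformly random. The devices know $M$, $\chi$, their own numbers and the constants of the problem, but not the graphs. We extend each $F_i$ to the whole space as $F_i\circ\operatorname{proj}$, which is still $L$-Lipschitz.

**Parameters.** Under Assumption 2(s), let $J=\lceil\log_2(5\kappa)\rceil$ and $S=\lceil\log_4(20/\varepsilon)\rceil$. In the convex-concave case, let $J=\lceil\log_2(100T)\rceil$ and $S=1$. In both cases $Q:=S2^J=\Theta(T)$. With a sufficiently large absolute integer constant $C_0$, put

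$$\eta=\frac1{36J},\qquad a_j=\frac1{4L}\Big(\frac2{1+4\eta}\Big)^j,\qquad B=C_0J^2,\qquad b_j=B4^j,$$
$$P_j=4JBQ2^j,\qquad \Delta=\min\{M,\lceil\chi\ln M\rceil\},\qquad \Gamma=\frac M{8B^{3/2}Q}.$$

Let $\vartheta=1$ for quadratic problems and $\vartheta=1/2$ otherwise. If $Q>\Delta$ or $\Gamma<1$, set $j_0=0$. Otherwise let $j_0$ be the largest integer in $[0,J]$ with $2^{j_0}\le\Gamma^\vartheta$. Each device independently draws a uniform *label* from $\{1,\dots,J\}$.

The network simulates a sequential method. A *token* contains the state of this method, the list of devices already sampled, and the number of its holder. Initially every device holds a token. To *flood* a message means that every device that knows it forwards it in every round.

> **Algorithm 1.** $\mathtt{Diff}_j(p,q)$, an estimate of $F(p)-F(q)$
>
> The *reply* of device $m$ to a token is $F_{\pi(m)}(p)-F_{\pi(m)}(q)$, for the pair $(p,q)$ in that token, together with $m$ and its label.
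>
> **Exact call ($j>j_0$).** Flood the tokens for $\Delta$ rounds. Every device adopts the token with the smallest number. Flood the replies to it for $\Delta$ rounds and average all of them.
>
> **Sampled call ($j\le j_0$).** For $2P_j\lceil\log_2M\rceil$ rounds, flood all tokens and all replies. A device replies to a token as soon as it knows it. Then every device that has at least $P_j$ replies to one token does the following.
> 1. It takes the smallest-numbered such token and its $P_j$ smallest-numbered repliers, called the *pool*.
> 2. It selects the first $b_j$ devices of the pool that have label $j$ and have not been sampled, called the *batch*.
> 3. It averages their replies, using $0$ if the batch cannot be filled, and becomes a holder of the updated token.
>
> The old tokens and replies are then discarded.

The main method is a binary recursion. Short steps use small batches, which can be collected quickly. Only the long steps wait for the whole network.

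> **Algorithm 2.** Recursive method with sampled devices
>
> Set $z^0=0$. For $s=0,\dots,S-1$, compute $F(z^s)$ by flooding as in an exact call, and set $(z^{s+1},\cdot)=\mathtt{Solve}_J(z^s,F(z^s))$. Finally, flood the tokens for $\Delta$ rounds and output $z^S$ from the smallest-numbered one.
>
> $\mathtt{Solve}_0(w,g)$: return $p=\operatorname{proj}\big(w-\frac g{2L}\big)$ and $h=2L(w-p)-g$.
>
> $\mathtt{Solve}_j(w,g)$ for $j\ge1$:
> 1. $(p_1,h_1)=\mathtt{Solve}_{j-1}(w,g)$
> 2. $\hat v=g+h_1+\mathtt{Diff}_j(p_1,w)$
> 3. $w'=\frac12(w+p_1-a_j\hat v)$
> 4. $g'=g-\frac12\hat v+\mathtt{Diff}_j(w',w)$
> 5. return $\mathtt{Solve}_{j-1}(w',g')$

All vector operations here are allowed by Definition 1.

**Theorem 2.** *Let Assumptions 1 and 4 hold, together with either Assumption 2(s) or Assumptions 2(c) and 3. With probability at least $0.9$ over the placement and the labels, Algorithm 2 leaves the same $\varepsilon$-solution on all devices. In any dimension, the number of rounds is*

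- $\tilde O\big(\chi\ell+\min\{T^2,\chi T\}\big)$ *for quadratic problems under Assumption 2(s);*
- $\tilde O\big(\chi\ell+\min\{\sqrt\chi\,T^{3/2},\chi T\}\big)$ *in general.*

The hard network of Theorem 1 has $M\le\chi$. Combining Theorem 2 with Corollary 1 and Remark 1 therefore gives the following.

**Corollary 3.** *Consider quadratic problems under Assumptions 1 and 2(s), on networks that satisfy Assumption 4 and have $M\le\chi^{r}$ for a fixed $r\ge1$. Let $\chi$, $\kappa$ and $1/\varepsilon$ be sufficiently large, and let the placement be uniformly random. For the methods of Definition 1, the worst-case number of rounds needed to give all devices an $\varepsilon$-solution with probability $0.9$ is*
$$\chi\ell+\min\{\kappa^2\ell^2,\ \chi\kappa\ell\},$$
*up to factors polylogarithmic in $\chi$.*

For example, at fixed accuracy and $\kappa=\sqrt\chi$, shuffling reduces the complexity from $\chi^{3/2}$ to about $\chi$. At $\kappa=\chi$, order $\chi^2$ rounds are needed wherever the functions are placed.

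## 4 Conclusion

Once $T\ge\chi$, the bound $\Omega(\chi T)$ needs no coordination between the network and the data. Below this threshold a random placement helps, and for quadratic problems we have determined the gain up to logarithms of $M$.

Three questions remain open. For non-quadratic or constrained problems with $T<\chi$, there is a gap between $T^2$ and $\sqrt\chi\,T^{3/2}$. Our hard problem has a very large dimension, and we have not determined the complexity in moderate dimension. Finally, we do not know whether the rates of Theorem 2 can be reached by a gossip method that sends $O(1)$ vectors per round.

## A Proofs of the lower bounds

### A.1 The network and the functions

Let $n=\lfloor\chi/4\rfloor$, so that $M=4n$. Devices $1,\dots,n$ are *hubs*, and the others are *leaves*. Every graph is a star, and its center runs cyclically through the hubs. The Laplacian of a star has eigenvalues $0$, $1$ and $M$, so Assumption 4 holds.

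Let $\theta_1,\dots,\theta_{2n}$ be independent angles with density proportional to $e^{\cos\theta}$. Put $\omega_j=\sin\theta_j$ and $\Sigma=\sum_j\omega_j$. The law $\rho$ of $\omega_j$ is symmetric and has density at most $C/\sqrt{1-\omega^2}$ on $(-1,1)$. Its orthonormal polynomials $p_0=1,p_1,\dots$ therefore satisfy
$$\omega p_l=\beta_{l+1}p_{l+1}+\beta_lp_{l-1},\qquad \beta_0=0,\quad 0<\beta_l\le1\ \ (l\ge1).$$

We first work in the real Hilbert space $L^2(\rho^{\otimes2n})$, with the orthonormal basis $e_\alpha=\prod_jp_{\alpha_j}(\omega_j)$, $\alpha\in\mathbb Z_{\ge0}^{2n}$. Let $\mathbf 1_j$ be the $j$-th unit multi-index. For $j\le2n$ and $s\in\{0,1\}$, define

$$H_{j,s}=\sum_{\alpha:\ \alpha_j\equiv s\ (\mathrm{mod}\ 2)}\beta_{\alpha_j+1}\big(e_\alpha e_{\alpha+\mathbf 1_j}^\top+e_{\alpha+\mathbf 1_j}e_\alpha^\top\big).$$

This is the adjacency operator of a weighted matching. Hence $\|H_{j,s}\|\le1$ and $H_{j,s}^2$ is diagonal. Moreover, $H_{j,0}+H_{j,1}$ is multiplication by $\omega_j$. The $M$ local functions are

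$$f_{j,s}(x,y)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2+\frac L2\langle y,H_{j,s}x\rangle-\frac L{2M}\langle e_0,x\rangle.$$

They are $\mu$-strongly-convex-strongly-concave, with smoothness constant at most $\mu+L/2\le L$.

Put $\nu=2M\mu/L=8n/\kappa$. The optimality conditions are $\nu x+\Sigma y=1$ and $\Sigma x=\nu y$, so
$$x^*-\mathrm iy^*=\frac1{\nu+\mathrm i\Sigma}.$$

We use the local limit theorem [16]: for i.i.d. centered variables with finite positive variance and an integrable characteristic function, the densities of the normalized sums converge uniformly to the normal density.

The density of $\rho$ belongs to $L^{4/3}$, so its characteristic function belongs to $L^4$ by the Hausdorff–Young inequality. The theorem therefore applies to blocks of four $\omega_j$. Adding the remaining independent terms cannot increase the supremum of the density. Thus $\Sigma$ has density at most $C/\sqrt n$, and

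$$\|z^*\|^2=\mathbb E\frac1{\nu^2+\Sigma^2}\le\frac C{\nu\sqrt n}.\tag{3}$$

### A.2 What a method can reach

Fix a placement. The hubs hold $n$ functions, so there is a set $I$ of $n$ directions $j$ for which both $f_{j,0}$ and $f_{j,1}$ are on leaves. Let
$$V_d=\operatorname{span}\Big\{e_\alpha:\sum_{j\in I}\alpha_j\le d\Big\}.$$
This is the space of polynomials whose total degree in $(\omega_j)_{j\in I}$ is at most $d$.

**Lemma 1.** *After $K$ rounds, all memories are contained in $V_{1+\lceil K/n\rceil}$.*

*Proof.* Consider a device with matrix $H$. Its local computations preserve any $H$-invariant subspace that contains $e_0$ and both of its memories. For a hub, every $V_d$ is invariant. For a leaf $m$, the space $V_d^m=V_d+HV_d$ is invariant because $H^2$ is diagonal, and $V_d\subseteq V_d^m\subseteq V_{d+1}$. In particular, all memories lie in $V_1$ before the first round.

Suppose that all memories lie in $V_d$ at the start of a cycle of $n$ rounds. We claim that throughout this cycle:

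- hubs that have not yet been the center stay in $V_d$;
- each leaf $m$ stays in $V_d^m$;
- the other hubs stay in $V_{d+1}$.

Local computations preserve these properties. In a communication round, the center is a hub of the first kind, so every other device receives only vectors from $V_d$. The center receives vectors from $V_{d+1}$ and becomes a hub of the third kind. This proves the claim, so each cycle raises $d$ by at most one. ∎

### A.3 Distance to the solution

**Lemma 2.** *Let $P$ be a complex polynomial of degree at most $d$. Let $a,\tau>0$, $\Lambda\ge0$ and $g=\operatorname{arsinh}(\tau/a)$. Then*
$$\int_{-a}^a\frac{\tau|P(t)|^2e^{-\Lambda t^2}}{t^2+\tau^2}\,dt\ge\frac\pi8|P(\mathrm i\tau)|^2e^{-(2d+1+\Lambda a^2)g}.$$

*Proof.* The function
$$G(\zeta)=\zeta^dP\Big(a\frac{\zeta-\zeta^{-1}}{2\mathrm i}\Big)\,\frac{1+\zeta^2}2\,\exp\Big(-\frac{\Lambda a^2}4(1-\zeta^2)\Big)$$
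is entire. With $t=a\sin\psi$, it satisfies
$$|G(e^{\mathrm i\psi})|^2=|P(t)|^2e^{-\Lambda t^2}\cos^2\psi,\qquad |G(e^{-g})|^2\ge\tfrac14|P(\mathrm i\tau)|^2e^{-(2d+\Lambda a^2)g}.$$
The Poisson kernel of the unit disk at the point $e^{-g}$ is
$$\frac{\sinh g}{\cosh g-\cos\psi}=\frac{\sinh g\,(\cosh g+\cos\psi)}{\sinh^2g+\sin^2\psi}\le\frac{2a\tau e^g}{\tau^2+t^2}.$$
Since $|G|^2$ is subharmonic, $|G(e^{-g})|^2$ is at most its Poisson integral. We have $a\cos^2\psi\,d\psi\le|dt|$, and $t$ covers $[-a,a]$ twice. Hence $|G(e^{-g})|^2$ is at most $2e^g/\pi$ times the integral in the statement. ∎

**Lemma 3.** *Let $n$ and $\kappa$ be sufficiently large, and let $r\ge1$ be an integer. For every $I$ with $|I|=n$ and every $z\in V_{r-1}\times V_{r-1}$,*
$$\|z-z^*\|^2\ge c\exp\Big(-Cr\ln\big(1+\kappa^{-1}\sqrt{1+n/r}\big)\Big)\|z^*\|^2.$$

*Proof.* Put $q=1-(\nu+\mathrm i\Sigma)(x-\mathrm iy)$. Then $\|z-z^*\|^2=\mathbb E\big[|q|^2/|\nu+\mathrm i\Sigma|^2\big]$.

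*Step 1: reduction to one angle.* Write $\sum_{j\in I}e^{\mathrm i\theta_j}=Ne^{\mathrm i\phi}$, where $0<N\le n$ almost surely, and let $\xi=\sum_{j\notin I}\omega_j$. Then $\Sigma=N\sin\phi+\xi$. Let $\mathcal F$ be the $\sigma$-field generated by $(\theta_j-\phi)_{j\in I}$ and $(\theta_j)_{j\notin I}$. Both $N$ and $\xi$ are $\mathcal F$-measurable.

A common rotation of the angles in $I$ shifts $\phi$ and fixes the variables that generate $\mathcal F$. So if these angles were uniform, $\phi$ would be uniform and independent of $\mathcal F$. Their actual joint density is proportional to $\exp(\sum_{j\in I}\cos\theta_j)=e^{N\cos\phi}$. Hence the conditional density of $\phi$ is
$$w(\phi)=\frac{e^{N(\cos\phi-1)}}{\int_{-\pi}^{\pi}e^{N(\cos\psi-1)}d\psi}\ge c\sqrt N\,e^{-N\phi^2/2}.$$
Given $\mathcal F$, the function $q$ is a trigonometric polynomial in $\phi$ of degree at most $r$.

*Step 2: the pole.* Let $2c_1=\mathbb E\cos\theta_1>0$. Since $N\ge\sum_{j\in I}\cos\theta_j$, Chebyshev's inequality shows that the event
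$$\mathcal A=\{N\ge c_1n,\ |\xi|\le2\sqrt n\}\in\mathcal F$$
has probability at least $1/2$ for large $n$. We work on $\mathcal A$.

For large $n$ and $\kappa$ we have $|\mathrm i\nu-\xi|/N\le1/4$. Define $u+\mathrm ih=\arcsin((\mathrm i\nu-\xi)/N)$. Then $|u+\mathrm ih|<1/3$, and
$$\sin u\cosh h=-\xi/N,\qquad \cos u\sinh h=\nu/N.$$
Therefore $|u|\le C/\sqrt n$ and $c\nu/n\le h\le C\nu/n$. The factor $\nu+\mathrm i\Sigma$ vanishes at $\phi=u+\mathrm ih$, so $q(u+\mathrm ih)=1$.

For real $\phi=u+s$ with $|s|\le\pi/2$, we obtain
$$w(u+s)\ge c\sqrt n\,e^{-ns^2},\qquad |\nu+\mathrm i\Sigma|=N|\sin(u+s)-\sin(u+\mathrm ih)|\le2n\sqrt{s^2+h^2}.$$

*Step 3: an algebraic polynomial.* Put $t=\tan(s/2)$ and $\tau=\tanh(h/2)$. Then $q(u+s)=P(t)/(1+t^2)^r$, where $\deg P\le2r$ and $P(\mathrm i\tau)=(1-\tau^2)^r$. Also $\tau\le1/6$ and $c\nu/n\le\tau\le C\nu/n$.

For $|t|\le1$ we have $|s|\le2|t|$, $ds\ge dt$ and $(1+t^2)^{-2r}\ge e^{-2rt^2}$. With $\Lambda=4n+2r$, it follows that
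$$\mathbb E\left[\frac{|q|^2}{|\nu+\mathrm i\Sigma|^2}\,\Big|\,\mathcal F\right]\ge\frac c{n^{3/2}}\int_{-1}^1\frac{|P(t)|^2e^{-\Lambda t^2}}{t^2+\tau^2}\,dt.$$

Apply Lemma 2 with $d=2r$ and $a^2=r/(r+n)$, so that $\Lambda a^2\le4r$. Since $g\ge\operatorname{arsinh}\tau\ge\tau^2$, we have $|P(\mathrm i\tau)|^2\ge e^{-4rg}$. The conditional expectation is thus at least
$$\frac c{n^{3/2}\tau}e^{-13rg}\ge\frac c{\nu\sqrt n}e^{-13rg}.$$
Finally, $g\le\ln(1+2\tau/a)\le C\ln\big(1+\kappa^{-1}\sqrt{1+n/r}\big)$. Averaging over $\mathcal A$ and using (3) completes the proof. ∎

### A.4 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* Take $r=2+\lceil K/n\rceil$, so that $k\le r\le8k$ and $n/r\le\chi/k$. Lemmas 1 and 3 give (2) in the Hilbert space. Write this bound as $\|z-z^*\|\ge\delta\|z^*\|$ for $z\in V_{r-1}\times V_{r-1}$, where $\delta\in(0,1]$ does not depend on $I$.

It remains to pass to a finite dimension. Let $\Pi$ be the projection onto the span of the $e_\alpha$ with $\max_j\alpha_j\le R$, and restrict all functions to this space. The matrices $\Pi H_{j,s}\Pi$ are still weighted matchings, so Lemma 1 still holds. The new solution satisfies $x_R^*-\mathrm iy^*_R=(\nu+\mathrm i\Pi\Sigma\Pi)^{-1}e_0$. By the resolvent identity,
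$$\|z_R^*-z^*\|\le\nu^{-1}\|(\Sigma-\Pi\Sigma\Pi)(x^*-\mathrm iy^*)\|\to0\qquad(R\to\infty).$$
Choose $R$ so that the left side is at most $\delta\|z^*\|/2$. Then $z_R^*\ne0$, and under every placement $\|z^K-z_R^*\|\ge\delta\|z^*\|/2\ge\delta\|z_R^*\|/3$. ∎

*Proof of Corollary 1.* For small $\varepsilon$, inequality (2) gives
$$\ell\le Ck\ln\big(1+\kappa^{-1}\sqrt{1+\chi/k}\big).$$
The right side is at most $Ck\ln\chi$. It is also at most $C(k+\sqrt{k\chi})/\kappa$. Since $k\chi=K+\chi$, these two estimates give the two terms of the bound. ∎

*Proof of Corollary 2.* Use the same instance with $\kappa=\kappa_0\sqrt{k^2+k\chi}$. The exponent in (2) is then bounded by a constant. Scale the linear term so that $\|z^*\|=D/\sqrt8$, and let $\mathcal X$ and $\mathcal Y$ be the centered balls of this radius. The diameter of $\mathcal Z$ is $D$, and the saddle point is unchanged. Projections only rescale vectors, so Lemma 1 remains valid. Therefore
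$$\operatorname{gap}(z^K)\ge f(x^K,y^*)-f(x^*,y^K)\ge\frac\mu2\|z^K-z^*\|^2\ge\frac{cLD^2}{\sqrt{k^2+k\chi}}.\qquad∎$$

## B Proof of Theorem 2

Algorithm 2 makes $2Q/2^j$ calls of $\mathtt{Diff}_j$. For $j\le j_0$, these calls sample $U_j=2BQ2^j$ devices in total. If $j_0\ge1$, then $J\le\sqrt B$ and $2^{j_0}\le\Gamma$ imply

$$2P_j\le M\quad(j\le j_0),\qquad \sum_{j\le j_0}U_j\le4BQ2^{j_0}\le M/2.\tag{4}$$

### B.1 Communication

Every graph is connected, so an unfinished flood reaches a new device in each round.

**Lemma 4.** *A flood reaches all devices within $\Delta$ rounds. If $2P\le M$, then for each token some device collects at least $P$ replies to it within $2P\lceil\log_2M\rceil$ rounds.*

*Proof.* Connectivity shows that $M$ rounds suffice for a flood. Next, take a product of $\lceil\chi\ln M\rceil$ consecutive matrices $\mathrm{Id}-W(t)/\lambda_{\max}(W(t))$. It differs from $\frac1M\mathbf 1\mathbf 1^\top$ by less than $1/M$ in operator norm. All its entries are therefore nonzero, so a time-respecting path joins every ordered pair of devices.

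For the second claim, suppose that every device ends the window with fewer than $P$ replies. Let $\mathcal R(u,t)$ be the set of devices reached, by the end of the window, by a flood started from $u$ at time $t$. This set contains $u$.

Let $u$ know the token at time $t$, with at least $2P$ rounds remaining. By time $t+2P$, its flood reaches a set $X$ of $2P$ devices. For $u'\in X$ we have $\mathcal R(u',t+2P)\subseteq\mathcal R(u,t)$, and every device in $\mathcal R(u',t+2P)$ receives the reply of $u'$. Hence
$$\sum_{u'\in X}|\mathcal R(u',t+2P)|<P\,|\mathcal R(u,t)|.$$
So some $u'\in X$ has $|\mathcal R(u',t+2P)|<|\mathcal R(u,t)|/2$. Start from the holder and repeat this step $\lceil\log_2M\rceil$ times. The result is a nonempty set of size less than one, a contradiction. ∎

Thus at least one token survives every call. We follow the ancestors of the token that is finally output. Their holders and pools depend only on the graphs, and not on the labels or on $\pi$.

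The number of devices with label $j$ in a level-$j$ pool is binomial with mean $2U_j$. By the Chernoff bound, it is less than $U_j$ with probability at most $e^{-U_j/4}\le e^{-BQ}$. There are at most $2Q$ calls. So, with probability at least $1-2Qe^{-BQ}\ge0.95$, every level-$j$ pool contains at least $U_j$ devices with label $j$, and every batch can be filled.

Fix such labels. The batches are now fixed disjoint sets, and $\pi$ is still uniform. For vectors that depend on $\pi$, write $\|\xi\|_\pi^2=\mathbb E_\pi\|\xi\|^2$ and $\langle\xi,\xi'\rangle_\pi=\mathbb E_\pi\langle\xi,\xi'\rangle$.

### B.2 Sampling error

**Lemma 5.** *In every call, the error $e=\mathtt{Diff}_j(p,q)-F(p)+F(q)$ satisfies*
$$\|e\|_\pi\le\frac{2L}{\sqrt{b_j}}\|p-q\|_\pi.$$

*Proof.* Exact calls have no error, so consider a sampled call. Let $\mathcal U$ be the union of the earlier batches. The operator $F$ does not depend on the placement, so $(p,q)$ is a function of $\pi|_{\mathcal U}$. Put $\xi_i=F_i(p)-F_i(q)-F(p)+F(q)$, so that $\sum_i\xi_i=0$.

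Given $\pi|_{\mathcal U}$, the batch is a sample without replacement from the remaining functions. Hence the conditional variance of $e$ is at most $L^2\|p-q\|^2/b_j$. Its conditional mean is

$$\bar e=-\frac1{M-|\mathcal U|}\sum_{m\in\mathcal U}\xi_{\pi(m)}=-\frac1M\,\mathbb E_\psi\sum_{m\in\mathcal U}\big(\xi_{\pi(m)}-\xi_{\pi(\psi(m))}\big).\tag{5}$$

Here $\psi$ is a uniformly random injection from $\mathcal U$ to its complement, which exists by (4). It suffices to prove $\|\bar e\|_\pi\le Lb_{j_0}^{-1/2}\|p-q\|_\pi$.

*General problems.* Each difference in (5) has norm at most $2L\|p-q\|$. By (4) and $4^{j_0}\le\Gamma$,
$$\frac{2|\mathcal U|}M\le\frac{8BQ2^{j_0}}M\le b_{j_0}^{-1/2}.$$

*Quadratic problems.* Let $A_i$ be the linear part of $F_i$. Fix $\psi$ and an earlier batch $\mathcal B$ of size $b$. Put $D_m=A_{\pi(m)}-A_{\pi(\psi(m))}$, so that $\|D_m\|\le2L$. We claim that

$$\Big\|\sum_{m\in\mathcal B}D_m(p-q)\Big\|_\pi\le4L\sqrt b\,\|p-q\|_\pi.\tag{6}$$

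Draw independent uniform signs $(\sigma_m)_{m\in\mathcal B}$, and exchange $\pi(m)$ with $\pi(\psi(m))$ whenever $\sigma_m=-1$. The new placement is again uniform. On $\mathcal U$, it differs from $\pi$ only inside $\mathcal B$.

The batch $\mathcal B$ was used in exactly one call, through its mean matrix, and this matrix is affine in $\sigma$. All subsequent operations leading to $(p,q)$ are affine maps that do not depend on $\sigma$. For fixed $\pi$, the new value of $p-q$ therefore has the form $\zeta=\zeta_0+\sum_m\sigma_m\zeta_m$. By orthogonality of products of signs,

$$\begin{aligned}\mathbb E_\sigma\Big\|\sum_m\sigma_mD_m\zeta\Big\|^2&=\Big\|\sum_mD_m\zeta_m\Big\|^2+\sum_m\|D_m\zeta_0\|^2+\sum_{m<m'}\|D_m\zeta_{m'}+D_{m'}\zeta_m\|^2\\&\le12L^2b\Big(\|\zeta_0\|^2+\sum_m\|\zeta_m\|^2\Big)=12L^2b\,\mathbb E_\sigma\|\zeta\|^2.\end{aligned}$$

Averaging over $\pi$ proves (6).

The square roots of all batch sizes sum to at most $\sum_{j\le j_0}(2Q/2^j)\sqrt{b_j}\le2JQ\sqrt B$. By (5), (6) and the triangle inequality,
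$$\|\bar e\|_\pi\le\frac{8JQ\sqrt B}M\,L\|p-q\|_\pi\le Lb_{j_0}^{-1/2}\|p-q\|_\pi.$$
The last step uses $J\le\sqrt B$ and $2^{j_0}\le\Gamma$. ∎

### B.3 The recursion

For $0\le j\le J$ we have $2^j/(5L)\le a_j\le2^j/(4L)$. Every output $(p,h)$ of $\mathtt{Solve}$ comes from a projection, so $p\in\mathcal Z$ and $h$ lies in the normal cone of $\mathcal Z$ at $p$.

**Lemma 6.** *For any call $(p,h)=\mathtt{Solve}_j(w,g)$ made by the algorithm, put $d=w-p$ and $v=g+h+F(p)-F(w)$. Then*
$$\langle v,d\rangle_\pi\ge a_j\|v\|_\pi^2+\frac\eta{a_j}\|d\|_\pi^2.$$

*Proof.* We omit the subscript $\pi$ and use induction on $j$. For $j=0$ we have $\|v-2Ld\|\le L\|d\|$. Squaring gives $\langle v,d\rangle\ge\frac1{4L}\|v\|^2+\frac{3L}4\|d\|^2$, which suffices.

Let $j\ge1$. Denote the pairs of the two recursive calls by $(v_1,d_1)$ and $(v_2,d_2)$, and the errors in steps 2 and 4 by $e_1$ and $e_2$. Multiply $v,v_1,v_2,e_1,e_2$ by $a_j/2$ and keep their names. Steps 2–4 then give

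$$v=\tfrac12(v_1+e_1)+v_2-e_2,\qquad d=\tfrac12d_1+v_1+e_1+d_2.\tag{7}$$

Since $a_{j-1}=(1+4\eta)a_j/2$ and $\eta\le1/36$, the induction hypothesis gives

$$\langle v_i,d_i\rangle-\|v_i\|^2\ge4\eta\|v_i\|^2+0.9\,\eta\|d_i\|^2,\qquad i=1,2.\tag{8}$$

Monotonicity of $F$ and of the normal cone, at the points $p$ and $p_1$, gives $\langle v-v_1,d_1-d\rangle\ge0$. So it is enough to show that
$$\Phi:=\langle v,d\rangle-2\|v\|^2-\frac\eta2\|d\|^2-\langle v-v_1,d_1-d\rangle\ge0.$$

By (7), $\Phi$ is a quadratic form in $v_1,v_2,d_1,d_2,e_1,e_2$, with coefficients bounded by an absolute constant. Let $\Phi_0$ be its value when $e_1$ and $e_2$ are replaced by zero. Expanding gives
$$\Phi_0=\tfrac12\big(\langle v_1,d_1\rangle-\|v_1\|^2\big)+2\big(\langle v_2,d_2\rangle-\|v_2\|^2\big)-\tfrac\eta2\big\|\tfrac12d_1+d_2+v_1\big\|^2.$$

Put $X=\frac12\|v_1\|^2+2\|v_2\|^2$ and $Y=\frac12\|d_1\|^2+2\|d_2\|^2$. The last squared norm is at most $\frac32Y+6X$. By (8),
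$$\Phi_0\ge4\eta X+0.9\,\eta Y-\tfrac34\eta Y-3\eta X\ge\tfrac\eta{10}(X+Y).$$

Let $\delta=a_jL/\sqrt{b_j}\le1/(4\sqrt{C_0}\,J)$. After the rescaling, Lemma 5 gives
$$\|e_1\|\le\delta\|d_1\|,\qquad \|e_2\|\le\delta\big\|\tfrac12d_1+v_1+e_1\big\|.$$
Thus $\|e_1\|+\|e_2\|\le C\delta\sqrt{X+Y}$, and so $|\Phi-\Phi_0|\le C\delta(X+Y)$. For a sufficiently large absolute constant $C_0$ we have $C\delta\le\eta/10$. Hence $\Phi\ge0$. ∎

### B.4 Accuracy and number of rounds

In an outer call we have $g=F(w)$, so $v=F(p)+h$.

*Strongly-convex-strongly-concave case.* Strong monotonicity gives $\langle v,p-z^*\rangle\ge\mu\|p-z^*\|^2$. Adding Lemma 6, we obtain
$$a_J\|v\|_\pi^2+\mu\|p-z^*\|_\pi^2\le\langle v,w-z^*\rangle_\pi\le a_J\|v\|_\pi^2+\frac{\|w-z^*\|_\pi^2}{4a_J}.$$
Since $a_J\mu\ge1$, each outer call divides the mean squared distance by at least $4$. Hence $\mathbb E_\pi\|z^S-z^*\|^2\le\varepsilon\|z^*\|^2/20$.

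*Convex-concave case.* Lemma 6 gives $\|v\|_\pi\le D/a_J$. Also,
$$\operatorname{gap}(p)\le\max_{z\in\mathcal Z}\langle F(p),p-z\rangle\le\max_{z\in\mathcal Z}\langle v,p-z\rangle\le D\|v\|.$$
Hence $\mathbb E_\pi\operatorname{gap}(z^1)\le5LD^2/2^J\le\varepsilon/20$.

In both cases, Markov's inequality bounds the conditional failure probability by $0.05$. Together with the event for the labels, the success probability is at least $0.9$.

*Number of rounds.* If $Q>\Delta$, all calls are exact and take $O(\Delta Q)$ rounds in total. In this case $\Delta Q\le\sqrt\Delta\,Q^{3/2}\le Q^2$.

If $Q\le\Delta$, then $J\le\log_2M$ and $Q^2\le\sqrt\Delta\,Q^{3/2}\le\Delta Q$. The sampled calls take
$$\sum_{j=1}^{j_0}\frac{2Q}{2^j}\cdot2P_j\lceil\log_2M\rceil=O(J^4Q^2\ln M)$$
rounds. There are at most $S+2Q/2^{j_0}=O(S+Q\Gamma^{-\vartheta})$ exact calls, and each takes $2\Delta$ rounds. Since $\Delta\le M$, we have
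$$\Delta Q\Gamma^{-1}=O(J^3Q^2),\qquad \Delta Q\Gamma^{-1/2}=O\big(J^{3/2}\sqrt\Delta\,Q^{3/2}\big).$$

The final flood adds $\Delta$ rounds. Substituting $Q=\Theta(T)$, $S=O(\ell)$ and $\Delta=O(\chi\ln M)$ gives both bounds of Theorem 2. ∎
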